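# The Minimax Regret of Anomaly Detection for Every Class of Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector declares a region of prescribed volume to be normal, and it should raise hardly more alarms than the best set from a given class. We determine the minimax regret of this problem, up to logarithmic factors and an additive $n^{-1/2}$, for every countable class, every σ-finite reference measure, every volume and every sample size. Nothing is assumed about the density of the data. The regret is the sum of two explicit quantities. The first comes from clean data, which lie entirely in one member of the class. The second is the amount by which the class overfits artificial samples drawn uniformly from a window. Neither can be omitted. Our benchmark is the best set in hindsight, so the upper bound also holds for the classical excess risk. For a reference distribution and sets of a fixed volume, we show that the classical rate is determined by the artificial samples alone.

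**Keywords:** anomaly detection, density levels, minimum volume sets, minimax rates, artificial samples

## 1. Introduction

An anomaly detector uses unlabeled samples to learn a region that it regards as normal. In the framework of Steinwart et al. (2005), this region is judged by its alarm rate and by its volume under a known reference measure $\mu$. They showed that a weighted sum of the two is a classification risk, that the excess mass approach of Hartigan (1987) minimizes its empirical version, and that artificial samples from $\mu$ can serve as the second class. They also objected that the statistical theory of level sets assumes more about the density than applications allow. This leaves a basic question. Given a class of sets and a reference measure, how well can any algorithm do if the density is arbitrary?

The classical results treat particular classes, or give sufficient conditions in terms of VC dimension or bracketing entropy (see e.g. Polonik, 1995; Tsybakov, 1997; Scott and Nowak, 2006). They do not give the rate of a general class. Convex sets, for example, have infinite VC dimension and no entropy bound that holds for all densities, and yet we will see that they can be learned at a polynomial rate.

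The closest results concern multiclass classification, where the rate for clean data is a one-inclusion density (Haussler et al., 1994; Daniely and Shalev-Shwartz, 2014). Cohen et al. (2025) proved that the agnostic rate is, up to logarithms, the clean rate plus a term governed by the Natarajan dimension. Pabbaraju (2026) extended this to the prediction of lists, and Li et al. (2026) obtained optimistic versions. A detector resembles a list whose length is measured by $\mu$. However, the agnostic bound for lists grows with their length, which is infinite for a continuous $\mu$. Moreover, a single dimension cannot describe the nonparametric rates that occur for level sets.

We prove a two-term formula that holds for each class separately, with universal constants. Its second term is obtained by running the excess mass approach on artificial samples and recording how much it overfits. Thus no distribution is much harder than the worse of two extremes, clean data and pure noise. The main new tool is an amplification inequality. It converts the overfitting of auxiliary detectors, which need not belong to the class, into overfitting of the class itself on a smaller sample.

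## 2. Clean Data and Pure Noise are the Hardest Cases

Let $(X,\mathcal A,\mu)$ be a σ-finite measure space, let $v>0$, and let $\mathcal C$ be a nonempty countable class of sets with $0<\mu(A)\le v$. We write $\lambda(f):=\int f\,d\lambda$ and $|\lambda|:=\lambda(X)$. The letter $c$ denotes universal constants that may change from line to line, and $n\ge3$.

A *detector* is a measurable $f:X\to[0,1]$ with $\mu(f)\le v$. It raises an alarm at $x$ with probability $1-f(x)$. An *algorithm* measurably assigns a detector $f_T$ to each training set $T=(x_1,\dots,x_{n-1})$. The point $x_n$ is the test sample.

**Definition 1** *The minimax regret and the classical minimax regret are*
$$\mathcal V_n:=\inf_f\sup_P\ \mathbb E_P\Big[\max_{A\in\mathcal C}\frac1n\sum_{i=1}^n1_A(x_i)-f_T(x_n)\Big],$$
$$\mathcal V_n^\circ:=\inf_f\sup_Q\Big[\sup_{A\in\mathcal C}Q(A)-\mathbb E_{T\sim Q^{n-1}}Q(f_T)\Big].$$
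*Here $P$ ranges over all exchangeable distributions with $P\ll\mu^n$, and $Q$ over all distributions with $Q\ll\mu$.*

The first quantity compares the test alarm rate with the best empirical alarm rate in $\mathcal C$. It corresponds to the agnostic transductive error of classification (see e.g. Dughmi et al., 2025). Jensen's inequality gives $\mathcal V_n^\circ\le\mathcal V_n$, and both are nonnegative.

We call a tuple *clean* if all its points lie in one member of $\mathcal C$. For $W\subset X^n$ we write $W_T:=\{x:(T,x)\in W\}$. A *window* is a set $B$ with $0<\mu(B)<\infty$, and $U_B:=\mu(\,\cdot\,|B)$.

**Definition 2** *The clean term and the noise term are*
$$\mathcal D_n:=\sup_W\frac{1}{\mu^n(W)}\int\big(\mu(W_T)-v\big)_+\,d\mu^{n-1}(T),$$
$$\mathcal N_n:=\frac1n\,\sup_{B,\ 0\le k\le n}\Big(\mathbb E_{z\sim U_B^k}\max_{A\in\mathcal C}\sum_{j=1}^k1_A(z_j)-\frac{kv}{\mu(B)}\Big).$$
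*Here $W$ ranges over the measurable, permutation invariant sets of clean tuples with $0<\mu^n(W)<\infty$, and $B$ over all windows.*

The clean term is the one-inclusion density with counting replaced by volume. In the noise term, $kv/\mu(B)$ bounds the expected number of artificial samples that any fixed detector accepts. Our main result is the following.

**Theorem 3** *For all $\mu$, $v$, $\mathcal C$ and $n$ as above,*
$$\max\Big\{\mathcal D_n,\ \mathcal N_n-c\sqrt{\tfrac{\log n}{n}}\Big\}\ \le\ \mathcal V_n\ \le\ c\log^4n\,\Big(\mathcal D_n+\mathcal N_n+\frac1{\sqrt n}\Big).$$

The proofs often pass to finite spaces. Finitely many sets of finite measure divide their union into atoms, and we call the atoms of positive measure *cells*. A distribution on the cells is identified with a density that is constant on each cell. Every algorithm induces one on the cells: draw the training points from $\mu$ within their cells, and average the output over these draws and over each cell.

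We begin with the lower bounds.

**Proposition 4** *We have $\mathcal V_n\ge\mathcal D_n$ and $\mathcal V_n^\circ\ge\mathcal D_n/e$, even if only clean data are allowed. Moreover, $\mathcal V_n\ge\mathcal N_n-c\sqrt{\log n/n}$, even if only i.i.d. data are allowed.*

**Proof** If $P$ is uniform on $W$, then $x_n$ given $T$ is uniform on $W_T$. It causes an alarm with probability at least $(1-v/\mu(W_T))_+$, which proves the first assertion.

For the other assertions we may assume by monotone convergence that $\mathcal C$ is finite, and pass to cells. Let $f$ have classical regret at most $\varepsilon$ on clean distributions. Let $f'_T$ be its average over training sets drawn with replacement from $T$. Take for $Q$ the empirical measure of a clean $n$-tuple $x$. Each index is absent from a sample of size $n-1$ with probability at least $1/e$. Writing $x_{-i}$ for $x$ without $x_i$, we get
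$$\frac1n\sum_i\big(1-f'_{x_{-i}}(x_i)\big)\le e\varepsilon.$$
Averaging over $W$ and using the first argument gives $\mathcal D_n\le e\varepsilon$.

Finally, fix $B$ and $k$, and put $Y:=\max_A\sum_{j\le k}1_A(z_j)$. We may assume $\mathbb EY\ge1$. A symmetrically chosen maximizer then contains $z_1$ with probability at least $1/k$. Hence this also holds conditionally on $z_1=y$ for some cell $y$. Let $Y_y$ be the maximum over the sets containing $y$. Changing one sample changes $Y-Y_y$ by at most 2, so $\Pr(Y-Y_y\le2)\ge1/k$. McDiarmid's inequality yields $\mathbb E(Y-Y_y)\le2+\sqrt{2k\log k}$.

Now let $Q:=\frac knU_B+(1-\frac kn)\delta_y$. Every detector satisfies $nQ(f)\le kv/\mu(B)+n-k$. The number of samples from the first component has mean $k$ and variance at most $k$. Therefore the best set in hindsight contains on average at least $n-k+\mathbb EY_y-\sqrt k$ of the $n$ samples. Subtracting gives the last assertion. ■

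**Remark 5** *The upper bound transfers to the risk $\mathcal R(f)=(1-Q(f)+\rho\mu(f))/(1+\rho)$ of Steinwart et al. (2005). For a class with arbitrary volumes, train one detector for each $v=j/(\rho n)$, $1\le j\le n$, against the sets of volume at most $v$. Add the detector $0$, and select by empirical risk on $n$ further samples. By Hoeffding's inequality, the expected risk exceeds $\inf_A\mathcal R(1_A)$ by at most $(\max_v\mathcal V_n^\circ+c\sqrt{\log n/n})/(1+\rho)$.*

## 3. An Algorithm that Attains the Rate

We now prove the upper bound of Theorem 3. Rescaling $\mu$, we assume $v=1$. We first show that the algorithm may be allowed to know $P$. For a finite subclass, replace each point by its cell, or by a symbol $*$ if it lies in no cell. All functions are taken to vanish at $*$. A measure of mass less than one is read as a distribution whose remaining mass is on $*$.

**Lemma 6** *Suppose that for every finite subclass and every exchangeable $P$ on the resulting finite space, some algorithm has regret at most $\varepsilon$. Then $\mathcal V_n\le\varepsilon$.*

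**Proof** For a finite subclass the algorithms form a compact convex set, and the regret is affine in $f$ and in $P$. The minimax theorem and symmetrization in $T$ give an algorithm with
$$\sum_if_{x_{-i}}(x_i)\ge\sum_i1_A(x_i)-n\varepsilon\tag1$$
for almost all $x$ and all $A$ in the subclass. Together with $0\le f\le1$ and $\mu(f_T)\le1$, these inequalities define a nonempty weak\* compact subset of $L_\infty(\mu^n)$. These subsets decrease as the subclass grows, so they have a common element. Modify it on a null set to obtain an algorithm, and integrate (1). ■

Passing to a finite subclass and its cells does not increase $\mathcal D_n$ or $\mathcal N_n$. For the rest of this section, therefore, $X$ and $\mathcal C$ are finite and $P$ is fixed. Let $A^*$ be a best set in hindsight, chosen as a symmetric function of the sample. Put $b_i:=1_{A^*}(x_i)$ and $\beta:=\mathbb Eb_i$. Let $m=2^r-1$ be the largest number of this form with $m\le n/3$, and let $J:=\lceil8\log_2n\rceil$. For a detector $g$ and $A\in\mathcal C$ define
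$$\varphi_{g,A}:=g\cdot(1+1_A)/2 .$$

The clean term allows us to replace $A^*$ by a detector of small entropy. The proof codes labels by the mistakes of a predictor, an idea familiar from online learning (Ben-David et al., 2009).

**Lemma 7** *Let $\kappa:=n\mathcal D_n+1$. There is a detector $g$, determined by $(x_i,b_i)_{i\le m}$, such that*
$$H(g\,|\,x_1,\dots,x_m)\le c\kappa\log^2n\qquad\text{and}\qquad\mathbb E\varphi_{g,A^*}(x_i)\ge\beta-\kappa/m\quad\text{for all }i>m.$$

**Proof** Consider an exchangeable distribution on clean tuples with density $\pi$. Given $T$, accept the points with the largest values of $\pi(T,\cdot)$, up to volume 1. The alarm probability is
$$\int_0^\infty\!\!\int\big(\mu(\{\pi(T,\cdot)>t\})-1\big)_+\,d\mu^{n-1}(T)\,dt\le\mathcal D_n\int_0^\infty\mu^n(\{\pi>t\})\,dt=\mathcal D_n.$$
By the minimax theorem, some symmetric algorithm $L$ raises a total of at most $n\mathcal D_n$ leave-one-out alarms on every clean $n$-tuple.

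Order the cells. Extend $L$ to shorter training sets by padding them with copies of their smallest point, and put $L_\emptyset:=0$. In a clean tuple of length at most $n$, the padding is the same for all left-out positions except possibly one. Hence the total is at most $\kappa$.

Let $g_j$ be the output of $L$ on $(x_i:i<j,\ b_i=1)$, and put
$$\alpha_j:=\mathbb E\,b_j(1-g_j(x_j)),\qquad\sigma_j:=\mathbb E(1-b_j)g_j(x_j).$$
The pairs $(x_i,b_i)$ are exchangeable, so $\alpha_j\le\kappa/j$. Let $j^*$ be the first $j\le m$ with $\sigma_j\ge2\alpha_j$, or $m$ if there is none, and let $g:=g_{j^*}$. For $i>m$,
$$\mathbb E\varphi_{g,A^*}(x_i)=\beta-\alpha_{j^*}+\sigma_{j^*}/2\ge\beta-\kappa/m.$$
For $j<j^*$, guessing $b_j=1$ with probability $g_j(x_j)$ is wrong with probability $\alpha_j+\sigma_j\le3\kappa/j$. The binary entropy function satisfies
$$h_2(u)\le u\log(e/u)\le u\log n+1/n.\tag2$$
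Fano's inequality and the chain rule bound the conditional entropy of $(b_j)_{j<j^*}$ by $1+3\kappa\log n\sum_{j\le m}1/j$. Together with $x_1,\dots,x_m$, these labels determine $g$. ■

Selecting among the possible values of $g$ by a union bound would cost about $\sqrt{\mathcal D_n}$, which is too much. The noise term does not apply directly either, since $g$ need not belong to $\mathcal C$. The following amplification inequality, proved in Appendix B, closes this gap. Let $\mathcal G$ be a finite set of detectors with weights $\ell(g)\ge0$ such that $\sum_ge^{-\ell(g)}\le1$.

**Proposition 8** *Let $B\subset X$, $a>0$ and $\lambda:=a\mu|_B$, and assume $|\lambda|\le1/4$. If $N\le nJ$ and $z_1,\dots,z_N$ are i.i.d. from $\lambda$, then*
$$\mathbb E\max_{g\in\mathcal G,\,A\in\mathcal C}\Big[\sum_{j=1}^N\varphi_{g,A}(z_j)-Na+\frac78N\big(a-\lambda(g)\big)-cJ\ell(g)\Big]\le cJ^2(n\mathcal N_n+1).$$

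The third summand refunds seven eighths of the volume that $g$ does not spend inside $B$. We use this refund to pay for the data outside the window. For a distribution $p$ and a level $\rho$, define
$$\Psi(p,\rho):=\rho+\sum_{x\in X}\big(p(x)-\rho\mu(x)\big)_+ .$$
The sum is the largest excess mass at level $\rho$. By linear programming duality,
$$\max\{p(f):f\text{ is a detector}\}=\min_{0\le\rho\le1}\Psi(p,\rho).\tag3$$

In the next proof, growing windows play the role of the label menus of Cohen et al. (2025).

**Proposition 9** *Let $x_1,\dots,x_m$ be any random sequence, let $p_i$ be the conditional distribution of $x_i$ given its predecessors, and let $0<\rho\le1$. With probability at least $1-n^{-3}$, all $g\in\mathcal G$ and $A\in\mathcal C$ satisfy*
$$\sum_{i=1}^m\varphi_{g,A}(x_i)\le\sum_{i=1}^m\Psi(p_i,\rho)+cJ^2\ell(g)+cJ^3\big(n\mathcal N_n+\sqrt n\big).$$

**Proof** Put $\nu:=\rho\mu$ and $q_i:=\min\{p_i,\nu\}$. Using independent randomness, mark $x_i\ne*$ as *low* with probability $q_i(x_i)/p_i(x_i)$, and as *high* otherwise. Each probabilistic bound below fails with probability at most $n^{-5}$.

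By Azuma's inequality, the number of high points is at most
$$\sum_i\big(\Psi(p_i,\rho)-\rho\big)+c\sqrt{n\log n}.\tag4$$

Divide the indices into blocks $I_k:=\{2^k,\dots,2^{k+1}-1\}$ for $0\le k<r$. Let $\bar q_k$ be the average of the $q_i$ over $I_k$, and define
$$B_0:=\emptyset,\qquad B_{k+1}:=B_k\cup\{\bar q_k>\nu/2\}.$$
The set $B_k$ is known before block $k$ begins, and $\nu(B_k)\le2k\le J/4$. Write
$$a_k:=2^k\nu(g1_{B_k^c}),\qquad d_k:=2^k\big(\rho-\nu(g1_{B_k})\big).$$
Since $\mu(g)\le1$, we have $a_k\le d_k$ and $a_0\le1$.

Consider first the low points outside the current window. We have $\bar q_k\le\nu$ everywhere and $\bar q_k\le\nu/2$ outside $B_{k+1}$. Thus
$$\sum_k\sum_{i\in I_k}q_i(g1_{B_k^c})\le\sum_{k<r}\Big(a_k-\frac{a_{k+1}}4\Big)\le\frac34\sum_{k<r}d_k+\frac14.$$
For adapted $\xi_i\in[0,1]$ with conditional means $\bar\xi_i$, the process $\exp(\frac14\sum\xi_i-(e^{1/4}-1)\sum\bar\xi_i)$ is a supermartingale. Note that $4(e^{1/4}-1)\le7/6$ and $\varphi_{g,A}\le g$. Markov's inequality and a union bound with weights $e^{-\ell(g)}$ show that these points contribute at most
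$$\frac78\sum_{k<r}d_k+4\ell(g)+c\log n.\tag5$$

Next consider the low points of block $k$ inside $B_k$. Put $\lambda:=\nu|_{B_k}/J$, $a:=\rho/J$ and $N:=2^kJ$, so that $N(a-\lambda(g))=d_k$. The conditional distributions of these points are at most $J\lambda$ on $X$. Condition on the earlier blocks and apply Lemma 17 of Appendix A to the maximum in Proposition 8. For all $g$ and $A$, these points then contribute at most
$$2^k\rho-\frac78d_k+cJ\ell(g)+cJ^2\big(n\mathcal N_n+\sqrt n\big).\tag6$$
Add (4), (5) and the $r\le J$ bounds (6). The terms $d_k$ cancel, which gives the assertion. ■

It remains to pass from a fixed level to a fixed volume. We return to the exchangeable sample, and let $p_i$ be the conditional distribution of $x_i$ given $x_1,\dots,x_{i-1}$. Put $I:=\{m+1,\dots,2m\}$, and let $\rho$ range over the grid $\{1/n,2/n,\dots,1\}$.

**Lemma 10** *Some algorithm satisfies*
$$\mathbb Ef_T(x_n)\ge\mathbb E\min_\rho\frac1m\sum_{i\in I}\Psi(p_i,\rho)-c\sqrt{\log n/n}.$$

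**Proof** Let $p$ be the conditional distribution of $x_n$ given $x_1,\dots,x_{2m}$, and choose the best detector for $p$. Rounding the optimal level in (3) upwards shows that its value is at least $\min_\rho\Psi(p,\rho)-1/n$.

For $f_i:=1_{\{p_i>\rho\mu\}}$ we have $\Psi(p_i,\rho)-\Psi(p,\rho)\le(p_i-p)(f_i)$. Let $Q_i$ be the empirical measure of $x_i,\dots,x_n$. Then $p$ is the conditional expectation of $Q_{2m+1}$ given $x_1,\dots,x_{2m}$. By Jensen's inequality, it suffices to bound the expected maximum over $\rho$ of
$$\frac1m\sum_{i\in I}\Big(\big[p_i(f_i)-f_i(x_i)\big]+\big[f_i(x_i)-Q_i(f_i)\big]+\big[Q_i(f_i)-Q_{2m+1}(f_i)\big]\Big).$$
The first brackets are bounded martingale differences. So are the second ones, conditionally on the unordered sample. Given also $x_1,\dots,x_{i-1}$, the third bracket is the error of a mean of at least $n/3$ draws without replacement. The inequalities of Azuma and Hoeffding, with a union bound over $\rho$ and $i$, give $c\sqrt{\log n/n}$. ■

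**Proof of Theorem 3** The lower bound is Proposition 4. For the upper bound, take $g$ from Lemma 7 and condition on $x_1,\dots,x_m$. Let $\mathcal G$ be the support of the conditional distribution of $g$, and let $e^{-\ell}$ be its probabilities. Then $\mathbb E\ell(g)\le c\kappa\log^2n$.

Apply Proposition 9 to $(x_i)_{i\in I}$ at each of the $n$ levels and take expectations. This yields
$$m\beta-\kappa\le\mathbb E\min_\rho\sum_{i\in I}\Psi(p_i,\rho)+c\kappa\log^4n+c\log^3n\,\big(n\mathcal N_n+\sqrt n\big).$$
Divide by $m\ge n/c$ and use Lemmas 10 and 6. ■

## 4. The Classical Regret and Examples

By Proposition 4, the clean term also bounds the classical regret from below. We now show the same for the part of the noise term that comes from sets of full volume. For a window $B$ such that $\mathcal C_B:=\{A\in\mathcal C:A\subset B,\ \mu(A)=v\}$ is nonempty, let
$$\Gamma_n(B):=\mathbb E_{z\sim U_B^n}\max_{A\in\mathcal C_B}\frac1n\sum_{j=1}^n1_A(z_j)-\frac v{\mu(B)}.$$
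The following theorem is proved in Appendix C.

**Theorem 11** *For every such window, $\Gamma_n(B)\le c\log n\,(\mathcal V_n^\circ+n^{-1/2})$.*

When $\mu$ is a distribution, as in Steinwart et al. (2005), and the volume is fixed, this determines the classical rate.

**Corollary 12** *Let $\mu(X)=1$, and let $\mu(A)=v$ for all $A\in\mathcal C$. Then*
$$\frac{\Gamma_n(X)}{c\log n}-\frac1{\sqrt n}\ \le\ \mathcal V_n^\circ\ \le\ \mathcal V_n\ \le\ \frac cv\Big(\Gamma_n(X)+\sqrt{\tfrac{\log n}n}\Big).$$

**Proof** Only the last inequality remains. Follow Section 3 with $\nu:=\rho\mu/v$, but treat all low points in $I$ at once. Apply Lemma 17 to their largest count in a member of $\mathcal C$, with $L:=\lceil1/v\rceil+1$ and $\lambda:=\nu/L$.

The map $k\mapsto k\Gamma_k(X)$ is subadditive, and it is nondecreasing by Jensen's inequality. Hence the expected largest count among $mL$ draws from $\lambda$ is at most $m\rho+Ln\Gamma_n(X)$. With (4), we obtain with probability at least $1-n^{-3}$
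$$\sum_{i\in I}b_i\le\sum_{i\in I}\Psi(p_i,\rho)+Ln\Gamma_n(X)+cL\sqrt{n\log n}.$$
Take a union bound over the levels and apply Lemmas 10 and 6. ■

The next two examples show that both terms of Theorem 3 are needed.

**Example 13 (Noise dominates)** Let $\mu$ be uniform on $\{1,\dots,d\}\times\{0,1\}$, let $\mathcal C$ consist of the graphs of binary functions, and let $v=1/2$. On a clean tuple, accepting exactly the training points causes at most $d$ leave-one-out alarms, so $\mathcal D_n\le d/n$. Choosing the majority in each of the $d$ pairs shows $\mathcal N_n\ge\Gamma_n(X)\ge\sqrt{d/n}/c$ for $n\ge d$.

**Example 14 (Clean data dominate)** Let $q\ge n$ be prime, and let $\mu$ be uniform on $\mathbb F_q^{2n}$. Fix a symplectic form $\omega$, let $\mathcal C$ consist of its Lagrangian subspaces, and let $v=q^{-n}$. We claim that
$$\mathcal D_n\ge1-1/n\qquad\text{and}\qquad\mathcal N_n\le c(\log n/n)^{1/3}.$$
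The clean tuples are those with pairwise orthogonal entries. Each clean $(n-1)$-tuple has at least $q^{n+1}$ clean extensions, which proves the first bound.

For the second, fix $B$ and put $a:=v/\mu(B)$. For each nontrivial additive character $\chi$, the matrix $(\chi(\omega(x,y)))_{x,y}$ is $q^n$ times a unitary matrix. Hence, in a set of $U_B$-mass $\gamma$, the orthogonal pairs have $U_B^2$-mass at most $\gamma^2/q+a\gamma$.

We now use the container argument of Kleitman and Winston (1982). Let $S$ be the artificial samples in some $A\in\mathcal C$, and start with $E:=B$. As long as some $z\in S$ has $U_B(E\setminus z^\perp)\ge\eta$, replace $E$ by $E\cap z^\perp$. After at most $1/\eta$ steps,
$$S\subset E':=\{x\in E:U_B(E\setminus x^\perp)<\eta\}.$$
The mass $\gamma$ of $E'$ satisfies $\gamma(\gamma-\eta)\le\gamma^2/q+a\gamma$, so $\gamma\le a+\eta+1/q$. Since $E'$ is determined by at most $1/\eta$ samples, Hoeffding's inequality and a union bound over their indices give
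$$\mathcal N_n\le\eta+\frac1q+\frac1{\eta n}+c\sqrt{\frac{\log n}{\eta n}}.$$
Take $\eta=(\log n/n)^{1/3}$.

**Example 15 (Convex sets)** Let $\mu$ be Lebesgue measure on $\mathbb R^d$, $d\ge2$, and let $\mathcal C$ be a countable dense family of convex bodies of volume $v$. Then both regrets are $n^{-\min\{1/2,\,2/(d+1)\}}$ up to logarithmic factors. No bound on the density or on its support is needed. Constants in this example depend on $d$.

Put $p:=(d-1)/2$. We use two classical facts (Bronshtein, 1976; Dudley, 1999). First, the convex subsets of a fixed convex body have bracketing and packing entropy of order $\gamma^{-p}$ at volume scale $\gamma$. Second, such a bracketing bound under a distribution gives an expected uniform deviation of at most $ck^{-\min\{1/2,1/(1+p)\}}\log(2k)$ on $k$ samples.

Given sample points in some $A\in\mathcal C$, take a largest simplex spanned by them. Let $K$ be the set on which all its barycentric coordinates lie in $[-1,1]$. Then $K$ contains the points, has volume at most $cv$, and is an affine image of a fixed body.

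For $\mathcal N_n$, only windows with $\mu(B)\ge v$ matter. Condition on the $d+1$ vertices and apply the deviation bound to the convex subsets of $K$. By McDiarmid's inequality, the maximum over the at most $n^{d+1}$ choices of vertices adds only $c\sqrt{\log n/n}$.

For $\mathcal D_n$, Proposition 4 allows us to use clean i.i.d. data. Form $K$ from half of them. A new point outside $K$ is a vertex of every largest simplex of the enlarged sample, so this event has probability at most $c/n$. Choose an upper bracket of volume at most $(1+\gamma)v$ containing all points of the second half that lie in $K$, and divide its indicator by $1+\gamma$. A union bound gives an expected alarm rate of at most $c(\gamma+\gamma^{-p}/n)$. Thus $\mathcal D_n\le cn^{-2/(d+1)}$, and Theorem 3 gives the upper bound.

For the lower bound, take a Bronshtein packing at scale $\Delta$ of bodies close to a ball. Keep a most frequent volume, up to a small multiple of $\Delta$, and rescale to volume $v$. This reduces the entropy by at most $\log(c/\Delta)$. Inequality (11) of Appendix C, with $\Delta$ of order $V=\mathcal V_n^\circ+n^{-1/2}$, then gives $V^{-p}\le cnV$. Finally, Le Cam's two-point method, applied to the distributions $Q_A$ of that appendix, gives $\mathcal V_n^\circ\ge n^{-1/2}/c$.

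## 5. Discussion

Our results add the following to the classification framework for anomaly detection.

- The minimax regret of every class is given, up to logarithms and an additive $n^{-1/2}$, by two quantities that refer neither to an algorithm nor to the unknown density.
- Artificial samples measure the difficulty of the problem. For a reference distribution and sets of a fixed volume, their overfitting is the minimax rate, and it can be estimated before any data are seen.
- For very small volumes, artificial samples can miss the difficulty altogether, whichever window they come from. The clean term accounts for everything they miss.

Several questions remain. Our algorithm comes from a minimax theorem and is not efficient. We have not optimized the logarithms, and we do not resolve rates faster than $n^{-1/2}$. For the classical regret the upper bound always holds, but we have proved a matching lower bound only when $\mathcal N_n$ is at most $\mathcal D_n+\sup_B\Gamma_n(B)+n^{-1/2}$ up to logarithms, and in the cases treated in Section 4. We do not claim that the two regrets agree for every class.

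## Appendix A. Two Probabilistic Tools

We write $I(\cdot\,;\cdot)$ for mutual information. The first lemma is a standard form of the Donsker–Varadhan inequality.

**Lemma 16** *Let $z=(z_1,\dots,z_N)$ be i.i.d. from $\lambda$, let $u$ be a random function with $|u|\le1$, and let $0<\eta\le1$. Then*
$$\mathbb E\Big[\sum_ju(z_j)-N\lambda(u)\Big]\le\eta N\,\mathbb E\lambda(u^2)+I(u;z)/\eta.$$

**Proof** We have $e^t\le1+t+t^2$ on $[-1,1]$. Hence $\exp(\eta\sum_ju(z_j)-\eta N\lambda(u)-\eta^2N\lambda(u^2))$ has mean at most 1 when $u$ and $z$ are independent. Apply the variational formula for relative entropy. ■

The second lemma is a rejection sampling argument of the kind used for smoothed adversaries by Haghtalab et al. (2021).

**Lemma 17** *Let $L$ be a positive integer with $|\lambda|\le1-1/L$. Let $y_1,\dots,y_M$, $M\le n$, be an adapted sequence in $X\cup\{*\}$ whose conditional distributions $q_i$ satisfy $q_i\le L\lambda$ on $X$. Let $\Phi$ be a function of multisets that ignores $*$ and increases by an amount in $[0,1]$ when a point is added. Then, with probability at least $1-n^{-5}$,*
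$$\Phi(y_1,\dots,y_M)\le\mathbb E_{z\sim\lambda^{ML}}\Phi(z)+cL\sqrt{n\log n}.$$

**Proof** The bound $q_i\le L\lambda$ also holds at $*$. Generate $y_i$ by drawing fresh points $z$ from $\lambda$ and accepting with probability $q_i(z)/(L\lambda(z))$. Then generate any other variables of step $i$ from their conditional distribution.

Each draw is accepted with probability $1/L$. By Chernoff's inequality, at most $ML+cL\sqrt{n\log n}$ draws are needed, except with probability $n^{-5}/2$. The $y_i$ form a subsequence of the draws. Apply McDiarmid's inequality to $\Phi$ on the first $ML$ draws. ■

## Appendix B. Proof of Proposition 8

Put $\Lambda:=256(9J+3)^2$. If $N<\Lambda$, the left side is at most $\Lambda$ and we are done. Otherwise let $t:=\lfloor N/\Lambda\rfloor\le n$ and $R:=N/t\in[\Lambda,2\Lambda]$. Let $(g,A)$ be a maximizer, viewed as a function of $z$, and define
$$F:=\mathbb E\Big[\sum_jg(z_j)-N\lambda(g)\Big],\qquad M:=\mathbb E\sum_j(g1_{A^c})(z_j),$$
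$$D:=N\,\mathbb E\big(a-\lambda(g)\big)\ge0,\qquad K:=\mathbb E\ell(g).$$
We have to bound $F-M/2-D/8-cJK$. Note that $I(g;z)\le H(g)\le K$.

The idea is to divide the sample size by $R$. The costs $M$ and $D$ then shrink by a factor of order $R$, whereas the fluctuation $F$ shrinks only by a factor of order $J\sqrt R$. We use the innovations construction of filtering theory, and chaining with mutual information as in Asadi et al. (2018).

*Step 1: Hiding $g$ in a smaller sample.* For each $s\in\{1,1/2,\dots,2^{-J}\}$, generate $z^s=(z^s_1,\dots,z^s_t)$ recursively by
$$\Pr(z_j^s=x\mid g,z^s_{<j})=\lambda(x)\big(1+s(g(x)-\hat g_j(x))\big),\qquad\hat g_j:=\mathbb E[g\mid z^s_{<j}].$$
The remaining mass goes to $*$. Given $g$, these sequences are independent of each other and of $z$. Averaging over $g$ shows that each $z^s$ is exactly an i.i.d. sample from $\lambda$.

Let $e_j:=\mathbb E\lambda((g-\hat g_j)^2)$. Orthogonality of conditional expectations gives
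$$w_s:=\mathbb E\Big[\sum_{j\le t}g(z_j^s)-t\lambda(g)\Big]=s\sum_{j\le t}e_j.$$
The expected $\chi^2$-divergence of step $j$ from $\lambda$ is at most $2s^2e_j$, where the contribution of $*$ is bounded by Cauchy–Schwarz. Put $w:=\max_sw_s$ and $g^s:=\mathbb E[g\mid z^s]$. Then
$$I(g;z^s)\le2sw,\qquad\mathbb E\lambda\big((g-g^s)^2\big)\le\min_je_j\le\frac w{st}.\tag7$$

*Step 2: Chaining.* Decompose
$$g=(g-g^1)+\sum_{s>2^{-J}}(g^s-g^{s/2})+g^{2^{-J}}.$$
Consider a middle term $u$. By (7), $\mathbb E\lambda(u^2)\le6w/(st)$. Data processing and conditional independence give $I(u;z)\le I(z^s;g)+I(z^{s/2};g)\le3sw$. Lemma 16 with $\eta=s/\sqrt R$ bounds its contribution to $F$ by $9\sqrt R\,w$.

The first term has $I(u;z)\le I(g;z)\le K$, and the choice $\eta=1/\sqrt R$ gives $\sqrt R(w+K)$. For the last term, $\eta=2^{-J}/\sqrt R$ gives at most $1+2\sqrt R\,w$, because $N\le2^J$. Altogether,
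$$F\le(9J+3)\sqrt R\,w+\sqrt R\,K+1\le\frac{Rw}{16}+\sqrt R\,K+1.\tag8$$

*Step 3: Covering the smaller sample.* For a sequence $y$, let $\tau(g,y):=\min_{A'\in\mathcal C}\sum_jg(y_j)(1-1_{A'}(y_j))$. Adding a point increases $\tau$ by an amount in $[0,1]$, and $\mathbb E\tau(g,z)\le M$. We claim that
$$\mathbb E\tau(g,z^s)\le\frac8R(M+2K).\tag9$$

Let $r_j$ be the distribution of $z_j$ given $g$ and $z_{<j}$. By the chain rule, $\sum_j\mathbb E\,\mathrm{KL}(r_j\|\lambda)=I(g;z)\le K$. Since $(1/2-u)_+\le2(u\log u-u+1)$ for $u\ge0$, we obtain
$$\sum_j\mathbb E\big|(\lambda/2-r_j)_+\big|\le2K.$$
If $z_j\ne*$, set $y_j:=z_j$ with probability $\min\{1,\lambda(z_j)/(2r_j(z_j))\}$. In all other cases, draw $y_j$ from the residual distribution that makes its conditional law equal to $\lambda/2$. Then $y$ is an i.i.d. sample from $\lambda/2$ that is independent of $g$. On average, at most $2K$ of its points in $X$ are not taken from $z$. Hence $\mathbb E\tau(g,y)\le M+2K$. Keeping the same minimizing set, a random subsample of length $8t$ has expected value at most $8(M+2K)/R$.

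Since $1-(1-\theta/2)^8\ge2\theta$ for $0\le\theta\le1/4$, one draw from $2\lambda$ can be extracted from eight draws from $\lambda/2$. The conditional distributions in Step 1 are at most $2\lambda$ on $X$. So a sequence with the joint law of $(g,z^s)$ can be obtained by deleting points from that subsample. Monotonicity of $\tau$ proves (9).

*Step 4: Conclusion.* Choose $s$ with $w_s=w$. Given their number $k\le n$, the points of $z^s$ other than $*$ are i.i.d. from $U_B$, and $\mathbb Ek=ta\mu(B)$. Therefore
$$n\mathcal N_n\ge\mathbb E\max_{A'}\sum_{j\le t}1_{A'}(z_j^s)-ta\ge w-\frac DR-\frac8R(M+2K).\tag{10}$$
The first inequality is trivial if $B$ is empty. Combining (8) and (10) gives
$$F-\frac M2-\frac D8\le\frac R{16}\,n\mathcal N_n+(1+\sqrt R)K+1.$$
Since $R\le cJ^2$, the assertion follows. ■

## Appendix C. Proof of Theorem 11

By monotone convergence we may assume that $\mathcal C_B$ is finite, and pass to the cells of $B$. Write $U:=U_B$, $a:=v/\mu(B)$ and $V:=\mathcal V_n^\circ+n^{-1/2}$. We may assume $V\le1/32$. Fix an algorithm with classical regret at most $V$, and measure distances by $U(A\triangle A')$.

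*Step 1: Entropy.* Let $32V\le\Delta\le1$ and $s:=16V/\Delta$. For $A\in\mathcal C_B$, let $Q_A$ have density $1+s(1_A-a)$ with respect to $U$. Every detector has $U(f)\le a$, and hence
$$Q_A(A)-Q_A(f)\ge s\,U\big(1_A(1-f)\big)\ge\frac s2\,U(|f-1_A|).$$
Consider a $\Delta$-separated family within a ball of radius $2\Delta$. Under $Q_A$, the member nearest to $f_T$ equals $A$ with probability at least $3/4$, by Markov's inequality. Also, $\mathrm{KL}(Q_A\|Q_{A'})\le8s^2\Delta$. Since $nV^2\ge1$, Fano's inequality bounds the logarithm of the size of the family by $cnV^2/\Delta$. Iterating over the scales $\Delta,2\Delta,\dots$ shows that every $\Delta$-separated $\mathcal P\subset\mathcal C_B$ satisfies
$$\log|\mathcal P|\le cnV^2/\Delta.\tag{11}$$

Let $z\sim U^n$, and let $A$ be a symmetrically chosen maximizer in $\Gamma_n(B)$. Fix maximal separated families at the dyadic scales in $[32V,1]$, with a single set at scale 1, and approximate $A$ by its nearest member in each. Let $A_0$ be the finest approximation. Then $U(A\triangle A_0)\le64V$ and $H(A_0)\le cnV$. By (11) and Lemma 16 with $\eta=V/\Delta$, each of the at most $c\log n$ increments contributes at most $cV$. Therefore
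$$\Gamma_n(B)\le cV\log n+\gamma,\qquad\text{where }\gamma:=\frac{\mathbb E|S|}n\text{ and }S:=\{j:z_j\in A\setminus A_0\}.$$

*Step 2: The remainder.* We show that $\gamma\le cV\log n$. Let $\theta:=1/(5\log n)$, let $Q_0$ have density $1+(1_{A_0}-a)/2$, and put
$$Q:=\Big(1-\frac{\theta|S|}n\Big)Q_0+\frac\theta n\sum_{j\in S}\delta_{z_j}.$$
Run the algorithm on a sample from $Q$, and write $f':=f_T1_{A_0^c}$. We have $Q_0(f_T)\le Q_0(A_0)-U(f')/2$ and $Q_0(A)\ge Q_0(A_0)-32V$. Averaging the regret over $z$ gives
$$33V\ge\frac{1-\theta}2\,\mathbb EU(f')+\theta\gamma-\frac\theta n\,\mathbb E\sum_{j\in S}f'(z_j).\tag{12}$$

A training point can be generated as follows. With probability $\theta$, draw a uniform index $j$, and return $z_j$ if $j\in S$. In all other cases, draw from $Q_0$. The set $E$ of drawn indices is independent of $z$ and contains each index with probability at most $\theta$. In particular, $\mathbb E|E\cap S|\le\theta n\gamma$.

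Condition on $E$, on $(z_j)_{j\in E}$ and on the auxiliary randomness. The other $z_j$ remain i.i.d., and $f'$ is determined by $A_0$ and the bits $(1_{\{j\in S\}})_{j\in E}$. By symmetry, each bit has unconditional mean $\gamma$. By (2), the conditional entropy of $f'$ is therefore at most $cnV+\theta n\gamma\log n$. Lemma 16 with $\eta=1$ now gives
$$\frac1n\,\mathbb E\sum_{j\in S}f'(z_j)\le\theta\gamma+2\,\mathbb EU(f')+cV+\theta\gamma\log n.$$
Insert this into (12). Since $2\theta\le(1-\theta)/2$ and $\theta(1+\log n)\le2/5$, we obtain $\frac35\theta\gamma\le cV$. ■
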